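# High Dimensional $k$-Center as Fast as Nearest Neighbor Search, with $(1+\eta)k$ Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete $k$-center clustering selects $k$ prototypes among $n$ data points so that the largest distance from a point to its nearest prototype is minimized. Algorithms based on approximate $r$-nets turn a $c$-approximate proximity search into a $2c$-approximate clustering, so their runtime approaches $n^2$ as the ratio approaches $2$. We show that this doubling disappears when $(1+\eta)k$ centers may be used. For every metric space and every $c\ge2$, we use a $c$-approximate nearest neighbor structure as a black box to compute one sequence of data points. For all $k$ at once, its first $(1+\eta)k$ points $c$-approximate the best $k$ prototypes. The algorithm is randomized, its overhead is polynomial in $\log n$ and $1/\eta$, and its runtime does not depend on the spread. For ratio $2$ and all $k\le K$, it takes time $\tilde O(dnK^{1/7+\xi})$ in $\ell_2^d$ and $\tilde O(dnK^{1/3+\xi})$ in $\ell_1^d$, for any fixed $\xi>0$. A variant takes time $\tilde O(d(n^{1+o(1)}+K^{4+\xi}))$ in $\ell_2^d$.

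## 1 Introduction

A clustering by prototypes represents a data set $X$ by a few of its own points. For $C\subseteq X$ let
$$\operatorname{cost}(C)=\max_{x\in X}\operatorname{dist}(x,C),\qquad \mathrm{OPT}_k=\min_{C\subseteq X,\ |C|\le k}\operatorname{cost}(C).$$
The greedy permutation of Gonzalez [14] treats all $k$ together: its first $k$ points cost at most $2\,\mathrm{OPT}_k$. Finding them takes $nk$ distance evaluations, which is quadratic when there are many clusters.

In high dimension, the usual way to save time is to build approximate $r$-nets. A net certifies a solution through points that are pairwise more than $2r$ apart. If proximity is tested only up to a factor $c$, the covering radius becomes $2cr$. Ratio $2+\epsilon$ therefore calls for $(1+\epsilon/2)$-approximate search, for which only barely subquadratic algorithms are known. By contrast, $2$-approximate search in $\ell_2^d$ takes time $dn^{1/7+o(1)}$ per point [4].

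We show that $2$-approximate search is enough for ratio $2$ if an arbitrarily small fraction of extra centers is allowed. We bound the number of centers through a fractional cover by balls of radius $r$, so we never have to find the pairs at distance $2r$.

### 1.1 Related Work

Ratio $2$ is due to Gonzalez [14] and to Hochbaum and Shmoys [17]. In general metrics, a smaller ratio is NP-hard even with $O(k)$ centers, because dominating set is hard to approximate within any constant [11]. Kozma [19] studies the cost of requiring one ordering for all $k$.

Har-Peled and Raichel [16] made nets the basis of a framework for distance problems. Eppstein, Har-Peled and Sidiropoulos [12] compute $c$-approximate greedy permutations in $\ell_2$ in time roughly $dn^{1+1/c^2}$, which gives ratio $2c$. Avarikioti, Emiris, Kavouras and Psarros [5] speed up nets for $c$ close to $1$.

Our starting point is the work of Avarikioti, Ryser, Wang and Wattenhofer [6]. They reach ratio $2+\epsilon$ in $\ell_1$ and $\ell_2$ in time $\tilde O((dn+n^{2-\alpha})\log\Phi)$. Here $\alpha=\Omega(\epsilon^{1/3}/\log(1/\epsilon))$, and the spread $\Phi$ is the ratio of the largest to the smallest distance. They ask whether the dependence on $\Phi$ can be removed, and they suggest a link to finding all nearest neighbors.

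The closest black-box result is by Filtser et al. [13]. By sampling, they use $c$-approximate nearest neighbors to find $k\operatorname{polylog}n$ centers of radius $2cr$, given an upper bound $r$ on the optimum. They also give almost linear time algorithms with a large constant ratio for $k\le n^{1-\Omega(1)}$. Andoni et al. [3] use black-box nearest neighbor search to build spanners.

We use several known ideas:

- Iterative reweighting is due to Clarkson [9] and was applied to covering by Brönnimann and Goodrich [8]. It has been combined with range searching [1] and with sampling of elements [18].
- The analysis of our sample is an Occam bound [7], and our greedy multicover follows Young [21].
- Thorup and Zwick [20] exploit that few points are closer than the nearest member of a random sample.
- Recovering a name bit by bit is standard in group testing [10].

### 1.2 Our Contribution

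Suppose that a $c$-approximate nearest neighbor structure on $m$ points can be built in time $m\tau(m)$ and queried in time $\tau(m)$, where $c\ge2$. Our main result, Theorem 3, computes in time $\tilde O(n\tau(K))$ a sequence whose first $\lfloor(1+\eta)k\rfloor$ points cost at most $c\,\mathrm{OPT}_k$, for every $k\le K$. It holds with high probability in every metric space. Taking $\eta=1/\log n$ gives $(1+o(1))k$ centers at polylogarithmic extra cost.

The table lists the consequences for $\ell_1^d$ and $\ell_2^d$. Every row serves all $k\le K$.

| Algorithm | Norm | Ratio | Centers | Time |
|---|---|---|---|---|
| [14] | $\ell_1,\ell_2$ | $2$ | $k$ | $O(dnK)$ |
| [6] | $\ell_1,\ell_2$ | $2+\epsilon$ | $k$ | $\tilde O((dn+n^{2-\alpha})\log\Phi)$ |
| Theorem 4 | $\ell_2$ | $c\ge2$ | $(1+\eta)k$ | $\tilde O(dnK^{1/(2c^2-1)+\xi})$ |
| Theorem 4 | $\ell_1$ | $c\ge2$ | $(1+\eta)k$ | $\tilde O(dnK^{1/(2c-1)+\xi})$ |
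| Theorem 5 | $\ell_2$ | $2$ | $(1+\eta)k$ | $\tilde O(d(n^{1+o(1)}+K^{4+\xi}))$ |

In particular, ratio $2$ for all $k\le n$ takes time $\tilde O(dn^{8/7+\xi})$ in Euclidean space.

The main tool is Theorem 1, which extracts *exact* neighborhoods from an approximate search structure. A point on which the inaccuracy of the structure could do harm is instead covered, within the same factor $c$, by a small random set of extra centers.

Our guarantee is weaker than that of the first two rows in two respects. We use up to $\eta k$ extra centers. We also compare with the best centers *in $X$*, whereas packing arguments apply to arbitrary centers in $\mathbb R^d$ too.

Our sequence need not be a greedy permutation. For actual greedy permutations, Theorem 6 removes the dependence on the spread from any routine that extends nets.

Two routine proofs are deferred to the appendix.

## 2 Approximate Fractional Covers

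Let $X$ be a metric space with $n\ge2$ points. Throughout this section $c\ge1$.

**Definition 1.** A *$c$-ANN structure* is a randomized data structure that is built on a nonempty set $A\subseteq X$ of at most $m$ points in time $P(m)$. Given $q\in X$, it returns a point of $A$ in time $Q(m)$. With probability at least $2/3$, that point is within distance $c\operatorname{dist}(q,A)$ of $q$. The distribution of the answer depends only on $A$ and $q$.

We assume that $Q(m)$ and $P(m)/m$ are nondecreasing and that a distance can be evaluated in time $Q(1)$. Fractional arguments are rounded up. We put
$$\tau(m)=Q(m)+P(m)/m.$$

The notation $\tilde O$ hides factors polynomial in $\log n$, $\log d$, $1/\eta$ and $1/\epsilon$. We assume $\eta,\epsilon=\Omega(1/n)$. The letter $b$ denotes a sufficiently large constant. Each bad event below has probability $O(n^{2-b})$, and there are polynomially many of them. Hence all statements hold together with high probability.

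Every structure is built with fresh randomness. We keep $O(b\log n)$ copies and take the closest answer, so we may assume that all answers are $c$-approximate. We write $\delta(q,A)$ for the distance from $q$ to the answer, and we put $\delta(q,\emptyset)=\operatorname{dist}(q,\emptyset)=\infty$.

### 2.1 Sparsification

A query may return a decoy at distance $cr$ and thereby hide a neighbor at distance $r$. We first run the structure on a few random sets, whose points become extra centers. If it often returns decoys for $q$, we see one of them, and $q$ is covered. Otherwise its answers are reliable enough to identify the neighbors of $q$ by group testing.

**Theorem 1.** *Let $A\subseteq X$ be nonempty and let $t>0$. There are two procedures with the following guarantees, with high probability.*

1. *$\mathtt{Sparsify}(A,t)$ returns a set $R\subseteq A$ with $|R|\le t$, and a value $e(q)\in[\operatorname{dist}(q,R),\infty]$ for every $q\in X$. It takes time $\tilde O(P(t)+nQ(t))$.*
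2. *Afterwards, for any $Y\subseteq X$, $\mathtt{List}(Y)$ returns a list $L(y)\subseteq A$ of size $\tilde O(1+|A|/t)$ for every $y\in Y$, such that*
$$z\in A,\quad c\operatorname{dist}(y,z)<e(y)\quad\Longrightarrow\quad z\in L(y).\tag{1}$$
*It takes time $\tilde O\big((1+|A|/t)(P(t)+|Y|\,Q(t))\big)$.*

*Proof.* If $t\le6b\ln n$, take $R=\emptyset$, $e\equiv\infty$ and $L(y)=A$. Otherwise put
$$\ell=\lceil\log_2n\rceil,\qquad s=\lceil4b\ell\ln n\rceil,\qquad p=\min\Big\{1,\frac{t}{2s|A|}\Big\}.$$
Give the points distinct names in $\{0,1\}^\ell$. A *block* $B$ contains each point of $A$ independently with probability $p$. It can be drawn in time $\tilde O(1+|B|)$ by skipping geometrically distributed numbers of points. For $i\in\{1,\dots,\ell\}$ and $v\in\{0,1\}$, the *half* $B^{i,v}$ consists of the points of $B$ whose $i$th bit is $v$.

$\mathtt{Sparsify}$ draws $s$ independent blocks and lets $R$ be their union. Their expected total size is at most $t/2$. By a Chernoff bound, it exceeds $t$ with probability at most $\exp(-t/6)\le n^{-b}$. The same bound applies to every block drawn later. We build a structure on each half of each block and query it with every $q\in X$. Let $e(q)$ be the smallest distance returned for $q$. Then $e(q)\ge\operatorname{dist}(q,R)$.

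We claim that, with high probability, the resulting values satisfy
$$\Pr\big[\delta(q,B^{i,v})<e(q)\big]\le\frac1{4\ell}\qquad\text{for all }q,i,v,\tag{2}$$
where the probability is over a fresh block and a fresh structure. Fix $q,i,v$. The random variable $D=\delta(q,B^{i,v})$ takes finitely many values in $[0,\infty]$. Let $\theta$ be the smallest value with $\Pr[D\le\theta]>1/(4\ell)$. Then $\Pr[D<\theta]\le1/(4\ell)$. $\mathtt{Sparsify}$ has seen $s$ independent copies of $D$, so $e(q)>\theta$ has probability at most $(1-1/(4\ell))^s\le n^{-b}$. This proves (2).

$\mathtt{List}$ draws $\lceil2b\ln n/p\rceil=\tilde O(1+|A|/t)$ fresh blocks and builds structures on their halves. For each block $B$ and each $y\in Y$, it forms a name. The $i$th bit is the value $v$ that minimizes $\delta(y,B^{i,v})$, with ties broken arbitrarily. If a point of $A$ has this name, that point joins $L(y)$.

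Fix $y$ and $z$ with $c\operatorname{dist}(y,z)<e(y)$, and let $z_i$ be the $i$th bit of the name of $z$. The halves $B^{i,1-z_i}$ and their structures are jointly independent of the event $z\in B$. By (2) and a union bound, with probability at least $3p/4$ we have
$$z\in B\qquad\text{and}\qquad\delta(y,B^{i,1-z_i})\ge e(y)\ \text{ for all }i.$$
In that case $\delta(y,B^{i,z_i})\le c\operatorname{dist}(y,z)<e(y)$ for all $i$, so the block produces the name of $z$. The probability that this happens for no block is at most $n^{-b}$. This proves (1).

Each block adds at most one point to each list, and it needs $2\ell$ structures on at most $t$ points. The size and time bounds follow. ∎

### 2.2 Covering a Sample

We can afford to list the neighborhoods in $X$ of only $\tilde O(k)$ points. On such a sample we solve the covering problem explicitly. Fix $1\le k\le n$ and $0<\epsilon\le1/10$, and put
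$$M=\lceil\epsilon^{-2}\ln n\rceil,\qquad \mu=\lceil(1+2\epsilon)M\rceil\,k\le(1+3\epsilon)Mk.$$

**Lemma 1.** *There is a deterministic procedure that receives at most $n$ subsets of $X$, of total size $S$, and runs in time $\tilde O(n+S)$. It either fails or returns a sequence $F\in X^\mu$ such that each subset contains at least $M$ terms of $F$, counted with multiplicity. It does not fail if some $k$ points hit all the subsets.*

The proof is in Appendix A.

### 2.3 Building a Fractional Cover

We represent a fractional cover by *tokens*. Each token is located at a point of $X$, and several tokens may share a location.

**Theorem 2.** *Given a $c$-ANN structure, $k$ and $\epsilon$, we can compute with high probability, in time $\tilde O(n\,\tau(\epsilon^3k))$, a set $R\subseteq X$ with $|R|\le\epsilon^3k$, a set $U\subseteq X$, a nonempty set $\mathcal F$ of $\tilde O(k)$ tokens, and a set $\Gamma(q)\subseteq\mathcal F$ of size $\tilde O(1)$ for each $q\in U$, such that:*

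1. *every $q\notin U$ satisfies $\operatorname{dist}(q,R)\le c\,\mathrm{OPT}_k$;*
2. *for $q\in U$, every token of $\Gamma(q)$ is within distance $\mathrm{OPT}_k$ of $q$;*
3. *for $q\in U$, we have $|\Gamma(q)|\ge|\mathcal F|/((1+9\epsilon)k)$.*

*The algorithm does not need to know $\mathrm{OPT}_k$.*

*Proof.* Put $T=\lceil\epsilon^{-1}\log_2n\rceil$ and $t=\epsilon^3k/(T+1)$. Call $\mathtt{Sparsify}(X,t)$ once, obtaining $R_0$ and $e_0$. Give every point the weight $w(q)=1$. Each round $j=1,\dots,T$ has two steps.

*Step 1: cover a sample.* Draw $\lceil(\mu+b)\epsilon^{-1}\ln n\rceil$ points independently with probability proportional to $w$, and let $Y$ be the set drawn. Call the procedure $\mathtt{List}(Y)$ that belongs to $\mathtt{Sparsify}(X,t)$. For $r\ge0$, let $I(r)$ be the family of sets
$$\{z\in L(y):\operatorname{dist}(y,z)\le r\},\qquad\text{for }y\in Y\text{ with }e_0(y)>cr.$$
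By (1), each of these sets is the entire ball of radius $r$ around $y$. If $r\ge\mathrm{OPT}_k$, the optimal centers hit all of them, so Lemma 1 succeeds on $I(r)$.

The *breakpoints* are $0$, the finite values $e_0(y)/c$ for $y\in Y$, and the distances $\operatorname{dist}(y,z)$ for $z\in L(y)$. Let $r^\circ$ be the largest breakpoint that is at most $\mathrm{OPT}_k$. Then $I(r^\circ)=I(\mathrm{OPT}_k)$, so the procedure succeeds at every breakpoint that is at least $r^\circ$.

By binary search, find a successful breakpoint $r_j$ that either is $0$ or has a failing predecessor. This does not require success to be monotone. A failing breakpoint lies below $r^\circ$, and hence
$$r_j\le\mathrm{OPT}_k.\tag{3}$$
Let $F_j$ be the sequence returned for $I(r_j)$. Its $\mu$ terms become new tokens.

*Step 2: test all points.* Apply $\mathtt{Sparsify}$ with budget $t$ to the set of points in $F_j$, obtaining $R_j$ and $e_j$. Call the corresponding $\mathtt{List}(X)$.

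A point $q$ is *covered* in this round if $\min\{e_0(q),e_j(q)\}\le cr_j$. If it is not covered, then by (1) its list reveals all terms of $F_j$ within distance $r_j$. If there are at least $M$ of them, add $M$ of these tokens to $\Gamma(q)$. If there are fewer, call $q$ *missed* and double $w(q)$.

After the last round, let $R=R_0\cup\dots\cup R_T$, and let $U$ be the set of points that were never covered. Then $|R|\le\epsilon^3k$ and $|\mathcal F|=T\mu$. Properties 1 and 2 follow from (3).

*Few points are missed.* Let $\mathcal D$ consist of all distances in $X$, including $0$, and all finite values $e_0(q)/c$. It has at most $2n^2$ elements. For $F\in X^\mu$ and $r\in\mathcal D$ define
$$\mathrm{Bad}(F,r)=\{q: e_0(q)>cr\text{ and fewer than }M\text{ terms of }F\text{ are within }r\text{ of }q\}.$$
These sets and the current weights are fixed before $Y$ is drawn. The probability that $Y$ avoids some such set of weight more than $\epsilon\,w(X)$ is at most
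$$2n^{\mu+2}\exp(-(\mu+b)\ln n)=2n^{2-b}.$$
By construction, $Y$ avoids $\mathrm{Bad}(F_j,r_j)$, and this set contains every point missed in round $j$. So each round multiplies $w(X)$ by at most $1+\epsilon$.

Suppose that $q$ is missed $u$ times. Then $2^u\le n(1+\epsilon)^T\le n\,2^{2\epsilon T}$, which gives $u\le3\epsilon T$. A point of $U$ receives $M$ tokens in each round in which it is not missed. Therefore
$$\frac{|\mathcal F|}{|\Gamma(q)|}\le\frac{T(1+3\epsilon)Mk}{(1-3\epsilon)TM}\le(1+9\epsilon)k,$$
which is property 3.

*Runtime.* We have $|Y|=\tilde O(k)$, $\mu=\tilde O(k)$ and $k/t=\tilde O(1)$. Listing in Step 1 takes time $\tilde O((n/k)(P(t)+kQ(t)))\le\tilde O(n\tau(t))$. The lists have total size $\tilde O(n)$, so the binary search takes time $\tilde O(n)$ once their distances are known. Step 2 takes time $\tilde O(P(t)+nQ(t))$. The weights have $O(\log n)$ bits, and there are $\tilde O(1)$ rounds. ∎

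By property 3, a random sample of $O(k\log n)$ tokens meets every $\Gamma(q)$ with high probability. Together with $R$, it gives $O(k\log n)$ centers of cost at most $c\,\mathrm{OPT}_k$, for every $c\ge1$. For $c\ge2$ we need far fewer centers, as we show next.

## 3 Applications

### 3.1 $k$-center for All $k$

For a single $k$, take $R$ together with a maximal set of points of $U$ whose token sets are disjoint. This is the rounding of [17], applied to tokens.

To serve all $k$ with one sequence, early choices must not be wasted later. We therefore make every choice respect the tokens of the next few values of $k$ as well. Once $k$ has grown by a factor $1/\epsilon$, the earlier choices are too few to matter.

**Theorem 3.** *Let $X$ be an $n$-point metric space with a $c$-ANN structure, where $c\ge2$. Let $1\le K\le n$ and $1/n\le\eta\le1$. With high probability, we can compute in time $\tilde O(n\tau(K))$ a sequence of distinct points of $X$ with the following property. For every $k\le K$, its first $\lfloor(1+\eta)k\rfloor$ points (all of them, if it is shorter) have cost at most $c\,\mathrm{OPT}_k$.*

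*Proof.* Put $\epsilon=\eta/20$, $\kappa_j=(1+\epsilon)^j$ and $k_j=\min\{n,\lfloor\kappa_j\rfloor\}$. Let $J\ge0$ be the least index with $\kappa_J\ge K$. Let $h$ be the least index with $\kappa_h\ge1/\epsilon$, so that $\kappa_h\le2/\epsilon$.

For $0\le j<J+h$, apply Theorem 2 to $k_j$. Denote the results by $R^j,U^j,\mathcal F^j,\Gamma^j$. Tokens with different $j$ are distinct, and initially no token is marked. For $i=0,\dots,J$, perform the following *step $i$*, whose *window* is $\{i,\dots,i+h-1\}$.

1. Append the sets $R^j$ for all $j$ in the window.
2. Scan the points $q\in X$. *Pick* $q$ if, for every $j$ in the window, $q\in U^j$ and no token of $\Gamma^j(q)$ is marked. When $q$ is picked, append it and mark all these tokens.

A point that is already in the sequence is not written again.

*Cost.* We claim that after step $i$ the sequence has cost at most $c\,\mathrm{OPT}_{k_i}$. Consider a point $q$ that was not picked in this step. For some $j$ in the window, one of two things happened:

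- We had $q\notin U^j$. Then $q$ is within $c\,\mathrm{OPT}_{k_j}$ of $R^j$.
- A token of $\Gamma^j(q)$ had been marked by a picked point $q'$. Then $\operatorname{dist}(q,q')\le2\,\mathrm{OPT}_{k_j}$.

Since $c\ge2$ and $k_j\ge k_i$, the claim follows.

*Length.* Fix $j$. The picks of steps $\max\{0,j-h+1\},\dots,j$ have pairwise disjoint sets $\Gamma^j(\cdot)$. By property 3 of Theorem 2, there are at most $(1+9\epsilon)\kappa_j$ of them. Summing over $j=i,i-h,i-2h,\dots$ shows that steps $0,\dots,i$ make at most $(1+9\epsilon)\kappa_i/(1-\epsilon)\le(1+11\epsilon)\kappa_i$ picks.

The sets $R^j$ appended by then have total size at most
$$\epsilon^3\sum_{j=0}^{i+h-1}\kappa_j\le\epsilon^2\kappa_{i+h}\le2\epsilon\kappa_i.$$
After step $i$, the sequence thus has at most $(1+13\epsilon)\kappa_i$ points.

Given $k\le K$, take the least $i\ge0$ with $\kappa_i\ge k$. Then $k_i\ge k$ and $\kappa_i\le(1+\epsilon)k$. The sequence after step $i$ has cost at most $c\,\mathrm{OPT}_k$ and length at most $(1+13\epsilon)(1+\epsilon)k\le(1+\eta)k$.

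*Runtime.* There are $\tilde O(1)$ calls to Theorem 2, and each has $\epsilon^3k_j\le2\epsilon^2K\le K$. Each scan takes time $\tilde O(n)$. ∎

### 3.2 The $\ell_2$ and $\ell_1$ Cases

Now let $X\subset\mathbb R^d$. We work in the real RAM model with floor and logarithm. An *$(a,r)$-near neighbor structure* returns, with probability at least $2/3$, a point within distance $ar$ of the query whenever there is one within distance $r$.

**Lemma 2 ([4, 2]).** *Fix $a>1$ and $\rho_q,\rho_u\ge0$ with*
$$a^2\sqrt{\rho_q}+(a^2-1)\sqrt{\rho_u}\ge\sqrt{2a^2-1}.$$
*For every $r>0$ and any $m$ points of $\ell_2^d$, there is an $(a,r)$-near neighbor structure with construction time $d\,m^{1+\rho_u+o(1)}$ and query time $d\,m^{\rho_q+o(1)}$.*

The next lemma is a version of the standard reduction from nearest to near neighbors [15]. Appendix B proves it, so that the construction time is visibly independent of the spread.

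**Lemma 3.** *Let $X$ lie in $\ell_1^d$ or $\ell_2^d$, and fix $a'>a\ge1$. Suppose that, for every $r$, there are $(a,r)$-near neighbor structures with times $P$ and $Q$. After $O(dn)$ preprocessing, which succeeds with high probability, $X$ has an $a'$-ANN structure with times $\tilde O(P)$ and $\tilde O(Q)$.*

**Theorem 4.** *Fix $c\ge2$ and $\xi>0$. With high probability, the sequence of Theorem 3 can be computed in time $\tilde O(dnK^{1/(2c^2-1)+\xi})$ in $\ell_2^d$, and in time $\tilde O(dnK^{1/(2c-1)+\xi})$ in $\ell_1^d$.*

*Proof.* For $\ell_2$, apply Lemma 2 with a constant $a$ slightly below $c$ and with $\rho_q=\rho_u=1/(2a^2-1)$. Then use Lemma 3 and Theorem 3.

For $\ell_1$, we use the usual reduction to Hamming space at each radius $r$. Take a randomly shifted grid of side $r/\gamma$ and give every cell a random bit. Points at distance at most $r$ receive different bits with probability at most $\gamma/2$. Points at distance at least $ar$ do so with probability at least $(1-\exp(-a\gamma))/2$. The ratio of these bounds tends to $a$ as $\gamma\to0$.

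For a small constant $\gamma$, $O(\log n)$ independent bits therefore preserve a gap arbitrarily close to $a$ on all pairs of $X$. Hamming distance is squared Euclidean distance, so Lemma 2 applies with a factor arbitrarily close to $\sqrt a$. The exponent is then arbitrarily close to $1/(2a-1)$, and we conclude as before. ∎

### 3.3 Almost Linear Time

Lemma 2 allows very fast queries at the price of slow construction. To benefit from this, we must build structures on only $\tilde O(K)$ points in total. We therefore reverse the direction of the search in Step 1.

**Theorem 5.** *Fix $a\ge1$ and $c\ge2$ with $c>a^2$. Given an $a$-ANN structure, the sequence of Theorem 3 with ratio $c$ can be computed with high probability in time $\tilde O(nQ(K')+P(K'))$, where $K'=\tilde O(K)$. In particular, for every fixed $\xi>0$, ratio $2$ in $\ell_2^d$ takes time $\tilde O(d(n^{1+o(1)}+K^{4+\xi}))$.*

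*Proof.* An $a$-ANN structure is also a $c$-ANN structure, and Theorem 3 calls Theorem 2 only with $k=\tilde O(K)$. Everything meets the stated bound except the listing in Step 1. We replace $\mathtt{Sparsify}(X,t)$ and its procedure $\mathtt{List}$, preserving (1) and the list sizes. The case $t\le6b\ln n$ stays as it is.

Let $R$ consist of $\lfloor t\rfloor$ uniform samples from $X$, and put $e(q)=\delta(q,R)$. With high probability, for every $q$, the set $R$ meets the $O(n\log n/t)$ points nearest to $q$. Hence
$$\big|\{z\in X:\operatorname{dist}(q,z)<\operatorname{dist}(q,R)\}\big|=\tilde O(n/t).\tag{4}$$

To list the neighbors of $Y$, put $\lambda=c/a^2>1$. For each integer power $\sigma$ of $\lambda$, let $Y_\sigma=\{y\in Y:\sigma/\lambda<e(y)\le\sigma\}$. Points with $e(y)=0$ get empty lists. Store each nonempty $Y_\sigma$ at the leaves of a balanced binary tree. At every node, build a structure on the leaves below it. This takes time $\tilde O(P(|Y|))$.

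Suppose that $y\in Y_\sigma$ and $c\operatorname{dist}(y,z)<e(y)$. Since $e(y)/a\le\operatorname{dist}(y,R)\le e(y)$, the triangle inequality gives $(1/a-1/c)\,e(y)\le\operatorname{dist}(z,R)\le2e(y)$. Therefore
$$(1/a-1/c)\,\sigma/\lambda\le e(z)\le2a\sigma.$$
For each $z\in X$, only $O(1)$ values of $\sigma$ satisfy these inequalities.

We search the trees of these values with the query $z$. A node is *accepted* if its answer is within distance $a\sigma/c$. At an accepted inner node we visit both children. At an accepted leaf $y$ we add $z$ to $L(y)$. If $\operatorname{dist}(y,z)<e(y)/c\le\sigma/c$, then $y$ and all its ancestors are accepted. This proves (1).

Conversely, every accepted node lies on the path to a leaf $y$ with
$$\operatorname{dist}(y,z)\le\frac{a\sigma}{c}=\frac{\sigma}{a\lambda}<\frac{e(y)}a\le\operatorname{dist}(y,R).$$
By (4), each $y$ occurs in $\tilde O(n/t)$ such pairs. This bounds the list sizes. It also bounds the number of queries by $\tilde O(n+|Y|n/t)=\tilde O(n)$.

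For $\ell_2$ and $c=2$, use Lemmas 2 and 3 with factors slightly below $\sqrt2$ and with $\rho_q=0$. The exponent $\rho_u=(2a^2-1)/(a^2-1)^2$ tends to $3$ as $a\to\sqrt2$. ∎

### 3.4 Greedy Permutations without the Spread

Following [12], a permutation of $X$ is *$g$-greedy* if there are radii $r_1\ge\dots\ge r_n$ such that its first $i$ points have cost in $[r_i,gr_i]$ and pairwise distances at least $r_i$. The algorithm of [6] computes one by extending a net once per distance scale. We show that, up to logarithmic factors, all scales together cost no more than one. The idea of restricting each scale to a small active set comes from [12, 15].

Let $X$ lie in $\ell_1^d$ or $\ell_2^d$, and let $\pi(x)$ be the inner product of $x$ with a random Euclidean unit vector. For a fixed vector $v\neq0$, the probability that $|\pi(v)|<\beta\|v\|_2$ is $O(\beta\sqrt d)$. So with high probability, for some $N=(nd)^{O(1)}$,
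$$|\pi(x)-\pi(y)|\le\operatorname{dist}(x,y)\le N|\pi(x)-\pi(y)|\qquad\text{for all }x,y\in X.\tag{5}$$

Sort a set $A\subseteq X$ by $\pi$, and call the intervals between consecutive points *gaps*. Fix $0<\gamma\le1/2$ and let $r$ range over the integer powers of $1+\gamma$. At radius $r$, a gap is *short* if its length is below $\gamma r/(nN)$. It is *active* if it is not short and its length is at most $4r$. Two facts follow at once.

- **(G1)** Points that are separated only by short gaps are within distance $\gamma r$.
- **(G2)** Each gap is active at $O(\gamma^{-1}\log(nN/\gamma))$ radii.

A set is *$r$-separated* if its pairwise distances are at least $r$. A *net extension routine* receives $Z\subseteq X$ and an $r$-separated set $C\subseteq Z$. It returns an $r$-separated set $C'$ with $C\subseteq C'\subseteq Z$ that covers $Z$ within distance $(1+\epsilon)r$.

**Theorem 6.** *Let $X$ lie in $\ell_1^d$ or $\ell_2^d$, and let $\epsilon\le1/2$. Suppose that a net extension routine takes time $T_{\rm net}(|Z|)$ and fails with probability at most $n^{-b}$, where $T_{\rm net}(m)/m$ is nondecreasing. Then a $(1+\epsilon)(1+2\epsilon)$-greedy permutation can be computed with high probability in time $\tilde O(dn+T_{\rm net}(n))$.*

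*Proof.* Take $A=X$ and $\gamma=\epsilon$, and process the radii in decreasing order. A *run* is a maximal set of consecutive points joined by short gaps. Its *representative* is its leftmost point. As $r$ decreases, representatives remain representatives.

We maintain a sequence $C$ of representatives, starting with the leftmost point of $X$. The invariant after radius $r$ is that $C$ is $r$-separated and has cost at most $(1+2\epsilon)r$. It holds for all sufficiently large $r$. At radius $r$, let $Z$ consist of the representatives of the runs that border an active gap. Extend $C\cap Z$ within $Z$, and append the new points to $C$.

By (G1), the runs that border an active gap are now covered within $(1+2\epsilon)r$. Any other run is more than $4r$ away from the rest of $X$, by (5). The previous cost was at most $(1+2\epsilon)(1+\epsilon)r\le4r$, so such a run already contains a point of $C$. That point covers the run and is far from all new points. The invariant is thus preserved. Once every gap is longer than $4r$, we have $C=X$.

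We skip the radii without active gaps and keep the representatives in a search tree. By (G2), the sets $Z$ have total size $\tilde O(n)$, which gives the runtime.

Finally, let $r_i$ be the cost of the first $i$ points divided by $(1+\epsilon)(1+2\epsilon)$. These values are nonincreasing. If the $i$th point was added at radius $r$, the invariant for the previous radius gives $r_i\le r$. Hence the first $i$ points are $r_i$-separated. ∎

## 4 Conclusion & Future Work

With $(1+\eta)k$ centers, discrete $k$-center can be approximated for all $k$ with the same factor $c\ge2$ as nearest neighbor search, and in essentially the same time. We leave three questions open. First, can the same runtime be reached with exactly $k$ centers? Second, can the guarantee be extended to optimal centers anywhere in $\mathbb R^d$? Our fractional cover needs an explicit list of candidate centers. Third, our main result bypasses $r$-nets, so it does not settle the question of [6] about lower bounds for constructing them.

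## A Proof of Lemma 1

If one of the subsets is empty, fail. Otherwise, give a subset the weight $(1-\epsilon)^u$ while it contains $u<M$ of the terms chosen so far, and weight $0$ afterwards. Repeat $\mu$ times: append a point for which the subsets containing it have the largest total weight. Succeed if all weights are $0$ at the end.

Each weight changes at most $M$ times, and a change updates one heap key per element of the subset. Since $M=\tilde O(1)$ and $\mu=\tilde O(k)$, the runtime is $\tilde O(n+S)$.

Suppose that $k$ points hit all the subsets. Then the chosen point always carries at least a $1/k$ fraction of the total weight, and at least an $\epsilon$ fraction of that weight disappears. The final total weight is at most
$$n\exp(-\epsilon\mu/k)\le n\exp\big(-(\epsilon+2\epsilon^2)M\big)\le\exp\big(-(\epsilon+\epsilon^2)M\big)\le(1-\epsilon)^M.$$
Here we used $\ln n\le\epsilon^2M$ and $\epsilon\le1/2$. Every nonzero weight exceeds $(1-\epsilon)^M$, so all weights are $0$. ∎

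## B Proof of Lemma 3

Choose a constant $0<\gamma\le1/2$ with $a(1+\gamma)^2\le a'$. Compute the projection $\pi$ of Section 3.4 once, and assume (5).

Given $A$, sort it by $\pi$, and let $A_r$ be the set of endpoints of the gaps that are active at $r$. Build an $(a,(1+\gamma)r)$-near neighbor structure on every nonempty $A_r$. Each $A_r$ has at most $|A|$ points, and by (G2) their total size is $\tilde O(|A|)$. The construction time is thus $\tilde O(P(|A|))$.

For a query $q\in X$, find the point $x\in A$ that minimizes $\Delta=|\pi(q)-\pi(x)|$. If $\Delta=0$, then $q=x$ and we are done. Otherwise (5) gives $\Delta\le\operatorname{dist}(q,A)\le N\Delta$. Query the structures of the $O(\log N)$ radii in $[\Delta,(1+\gamma)N\Delta]$. Return the closest point among $x$ and their answers.

Let $z$ be a nearest neighbor of $q$ in $A$. One of these radii satisfies $\operatorname{dist}(q,z)\le r<(1+\gamma)\operatorname{dist}(q,z)$. The gaps between $x$ and $z$ have total length at most $2r$, so each of them is short or active.

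If all of them are short, then $\operatorname{dist}(q,x)\le(1+\gamma)r$ by (G1). Otherwise, walk from $z$ toward $x$ until the first active gap. Its near endpoint lies in $A_r$ and is within $(1+\gamma)r$ of $q$. With probability at least $2/3$, the structure on $A_r$ then returns a point within distance
$$a(1+\gamma)r\le a(1+\gamma)^2\operatorname{dist}(q,A)\le a'\operatorname{dist}(q,A).\qquad∎$$
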